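\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{A Least-Norm Proof of the Nystr\"om Error Bound for\\ $L_2$-Loss Kernel Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel Support Vector Machine (SVM) can be trained as a linear SVM once its kernel matrix is replaced by one of low rank. For the $L_2$ loss, Jiang and Li bounded the distance between the weight vectors given by the best rank-$k$ approximation and by the Nystr\"om approximation. In this paper, we derive their inequality from a sharper one with a short, self-contained proof. The idea is to view the SVM as a least-norm problem whose slack variables absorb any change of the features. No duality, Lipschitz estimate for the loss or eigenvector perturbation bound is needed. The printed inequality omits two normalizations: the two feature maps must have aligned coordinates, and the upper bound on the decision values must not be taken too small. Neither restricts the data or changes a prediction, and examples show that the inequality can fail without either one.

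\medskip\noindent\textbf{Keywords} Support vector machines $\cdot$ Nystr\"om methods $\cdot$ Error bounds $\cdot$ Least-norm problems
\end{abstract}

\section{Introduction}

Kernel SVMs \citep{cv} learn nonlinear classifiers by convex optimization, at the price of a dense $n\times n$ kernel matrix. A common remedy is to factor an approximation of rank $k$ and pass the factor to a linear solver. The best such approximation is expensive to compute, so the Nystr\"om method \citep{ws} is often used in its place. One would like to know how far this substitution moves the weight vector.

\medskip\noindent\textbf{Related Works.}
For the $L_1$ loss, \citet{cmt} bounded the change of the classifier by the change of the kernel matrix; see also \citet{ss}. They combine a convexity inequality, the Lipschitz property of the loss, a bound on the weight vector and a perturbation inequality for matrix square roots. \citet{zhang} compared the solutions given by the best rank-$k$ factor and the Nystr\"om factor. \citet[Theorem~2]{jl} carried this comparison over to the $L_2$ loss, and their bound is our subject. Its proof quotes three lemmas from earlier work, including an eigenvalue estimate for the distance between the two factors. It then adds a mean-value argument and a bound on the dual variables. We know of no other proof.

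Other bounds compare an approximate solution with the exact one \citep{hsd,dn}. The closest to ours in form is that of \citet[Theorem~1]{lpp}, which covers smooth losses and is linear in the spectral norm of a projection residual. It rests on Fenchel duality, concerns a post-processed solution and requires sufficiently strong regularization.

\medskip\noindent\textbf{Our Contributions.}
We prove that
\[
\|w-\wt w\|^2\le 8C_0^2e_2/n,
\]
where $C_0/n$ is the cost parameter and $e_2$ is the sum of the spectral errors of the two approximations. The proof consists of the optimality condition for a least-norm point and one matrix identity. The inequality of Jiang and Li then follows with its original constant, because a single term of its right-hand side already dominates ours. Read literally, their statement is false, so we also supply the two normalizations it needs.

The tools are classical. The $L_2$-loss SVM is known to be a nearest point problem \citep{keerthi}, and adding two optimality conditions is standard in the stability theory of quadratic programs \citep{daniel}. The projection form of the Nystr\"om method can be found in \citet{gm}. Our alignment is the Procrustes rotation \citep{sch}, applied to two orthonormal bases as in the theory of principal angles \citep{dk}.

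Section~\ref{sec:pre} describes the model and the two approximations. Section~\ref{sec:err} states the error bounds, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:con} concludes. The appendices contain the proofs.

\paragraph{Notations}
The Euclidean and Frobenius norms are both written $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$. The vector of ones is $\one$. Inequalities between vectors and the positive part $(\cdot)_+$ act entrywise.

\section{Preliminaries}\label{sec:pre}

\subsection{Kernel SVMs and their linearization}

Let $x_1,\dots,x_n$ be training points with labels $y_i\in\{-1,1\}$, and put $Y=\diag(y_1,\dots,y_n)$. If the rows of $F\in\R^{n\times d}$ are the feature vectors, the $L_2$-loss SVM without bias is
\begin{equation}\label{eq:svm}
\min_{w\in\R^d}\ \frac12\|w\|^2+C\,\|(\one-YFw)_+\|^2,\qquad C=C_0/n>0 .
\end{equation}
The objective is strongly convex, so the solution is unique.

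The predictions depend on the features only through the kernel. Indeed, the solution lies in the span of the training features, since projecting onto this span preserves the loss and shortens every vector outside it. Moreover, two families of training and test features with the same Gram matrix are related by a linear isometry of their spans, which preserves the objective and all decision values. This familiar argument works equally well with a bias, and gives the linearization in \citet[Theorem~1]{jl}.

\subsection{Two low-rank approximations of the kernel matrix}

Fix a positive semidefinite kernel. Let $K$ be its matrix on the training points, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and set $\lambda_{n+1}=0$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$. A best rank-$k$ approximation of $K$ is $FF^\top$, where the columns of $F\in\R^{n\times k}$ are scaled eigenvectors:
\[
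KF=F\Lambda,\qquad F^\top F=\Lambda .
\]

Next choose $k$ landmark points, which need not be training points. Let $K_{ll}$ be their kernel matrix, assumed positive definite, and let $K_{rl}$ be the kernel matrix between training points and landmarks. A \emph{mapping matrix} is any $M\in\R^{k\times k}$ with $M^\top K_{ll}M=I$. The Nystr\"om factor and approximation are
\[
\wt F=K_{rl}M,\qquad \wt K=\wt F\wt F^\top=K_{rl}K_{ll}^{-1}K_{rl}^\top .
\]
Jiang and Li compute with $M_0=WD^{-1/2}$, where $K_{ll}=WDW^\top$ is a spectral decomposition. Let $\wt\Lambda=\diag(\wt\lambda_1,\dots,\wt\lambda_k)$ hold the $k$ largest eigenvalues of $\wt K$ in descending order. We assume $\lambda_k,\wt\lambda_k>0$, since their bound is otherwise undefined.

Both approximations come from orthogonal projections. Factor the joint kernel matrix of training points and landmarks, so that $K=\Phi\Phi^\top$, $K_{rl}=\Phi\Phi_l^\top$ and $K_{ll}=\Phi_l\Phi_l^\top$. Put $U=\Phi^\top F\Lambda^{-1}$ and $V=\Phi_l^\top M$. Multiplying out gives
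\begin{equation}\label{eq:UV}
U^\top U=V^\top V=I,\qquad F=\Phi U,\qquad \wt F=\Phi V .
\end{equation}
Hence the two residuals are the positive semidefinite matrices
\begin{equation}\label{eq:res}
K-FF^\top=\Phi(I-UU^\top)\Phi^\top,\qquad K-\wt K=\Phi(I-VV^\top)\Phi^\top .
\end{equation}

\section{Error analysis of the weight vectors}\label{sec:err}

Let $w$ and $\wt w$ solve \eqref{eq:svm} with the factors $F$ and $\wt F$, whose rows we denote by $f_i^\top$ and $\wt f_i^\top$. The hypothesis of Jiang and Li is the following.

\begin{assumption}\label{ass}
The constants $\rho,G\ge0$ satisfy, for all $i$ and all $v\in\{w,\wt w\}$,
\[
\max\{\|f_i\|^2,\|\wt f_i\|^2\}\le\rho,\qquad \max\{|v^\top f_i|,|v^\top\wt f_i|\}\le G .
\]
\end{assumption}

Their inequality reads
\begin{equation}\label{eq:JL}
\|w-\wt w\|^2\le 4C_0^2\,G(G+1)\,\rho^{1/2}B,
\end{equation}
where
\[
B=ke_f^{1/4}+\lambda_1\tr(A)+ke_2\tr(\wt\Lambda^{-1})\Big(e_f^{1/4}+\tr(\Lambda^2)^{1/4}\Big).
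\]
Here $A$ is the $k\times k$ diagonal matrix with $A_{ii}=\max\{1/\wt\lambda_i+1/\lambda_i,\ 3/\wt\lambda_i-1/\lambda_i\}$, and
\[
e_f=\Big(\sum_{i>k}\lambda_i^2\Big)^{1/2}+\|K-\wt K\|,\qquad
e_2=\lambda_{k+1}+\xi_2,\qquad \xi_2=\|K-\wt K\|_2 .
\]

A kernel matrix determines its features only up to an isometry, so $w-\wt w$ depends on a choice of coordinates. Replacing $M$ by $MR$, with $R$ orthogonal, replaces $\wt w$ by $R^\top\wt w$. It leaves $\wt K$, $B$ and the classifier's coefficient vector $M\wt w$ unchanged. We call $M$ \emph{aligned} if
\[
S:=U^\top V=\Lambda^{-1}F^\top\wt F
\]
is symmetric positive semidefinite. Any $M$ can be aligned without looking at the labels: if $S=P\Sigma Q^\top$ is a singular value decomposition, then $R=QP^\top$ turns $S$ into $P\Sigma P^\top$.

Appendix~\ref{app:main} proves the following theorem.

\begin{theorem}\label{thm}
Let $M$ be aligned. Under Assumption~\ref{ass},
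\begin{equation}\label{eq:main}
\|w-\wt w\|^2\ \le\ \frac{8C_0^2\,e_2}{n}\ \le\ 4C_0^2\cdot\frac{2}{k^2\sqrt n}\cdot\rho^{1/2}B .
\end{equation}
Thus \eqref{eq:JL} holds whenever $G(G+1)\ge 2/(k^2\sqrt n)$, and in particular whenever $G\ge1$.
\end{theorem}

Assumption~\ref{ass} remains true when $G$ is increased, so the condition on $G$ excludes no dataset, and \eqref{eq:main} itself does not involve $G$. Since $\wt K$ has rank $k$, we have $\lambda_{k+1}\le\xi_2$, and the first bound in \eqref{eq:main} tends to zero with the Nystr\"om error. The quantity $B$ does not: \eqref{eq:res} gives $\wt\lambda_i\le\lambda_1$, whence
\begin{equation}\label{eq:2k}
B\ge\lambda_1\tr(A)\ge 2k .
\end{equation}

The same method gives \eqref{eq:JL} in the original coordinates in two cases, as shown in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop}
Let $M$ be any mapping matrix, for example $M_0$, and let Assumption~\ref{ass} hold with $G\ge1$. Then \eqref{eq:JL} holds if \textup{(a)} $\|F-\wt F\|\le B$, or if \textup{(b)} $\rho\le k^2$.
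\end{proposition}

\paragraph{Remark}
Condition (a) is the estimate that Jiang and Li quote as their Lemma~1, so it covers every pair of factors to which their argument applies. Condition (b) covers the Gaussian kernel of their experiments, for which \eqref{eq:res} allows $\rho=1$.

\section{Examples}\label{sec:ex}

We now show that neither normalization can be dropped. Both examples use the linear kernel, and neither is needed for the proofs.

\subsection{Unaligned coordinates}

For $t>0$ let the training points be the rows of
\[
X=t\begin{bmatrix}2&0\\0&1\\-1&-2\end{bmatrix},\qquad\text{with}\quad y=(1,1,-1),\quad k=2,\quad C_0=\frac{3}{4t^2}.
\]
Take the landmarks $x_1,x_2$ and $M=M_0$. The matrix $K_{ll}$ is diagonal, and $X^\top X$ has eigenvalues $7t^2,3t^2$ with eigenvectors $(1,\pm1)^\top$. Up to the signs and order of columns,
\[
\wt F=X,\qquad F=\frac1{\sqrt2}\,X\begin{bmatrix}1&1\\1&-1\end{bmatrix}.
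\]
At $\wt w=(1,1)^\top/(3t)$ the slacks are $(\frac13,\frac23,0)$, and the gradient $\wt w-2C(\frac13x_1+\frac23x_2)$ vanishes. So $\wt w$ is optimal, and $w=(\sqrt2,0)^\top/(3t)$. For any choice of signs and order, $\|w-\wt w\|^2\ge1/(9t^2)$.

On the other hand $\wt K=FF^\top=K$, so $e_f=e_2=0$ and $B=20/3$. Assumption~\ref{ass} holds with $\rho=5t^2$ and $G=2$. The right-hand side of \eqref{eq:JL} is then $90\sqrt5/t^3$, and \eqref{eq:JL} fails for $t>810\sqrt5$. The quoted estimate $\|F-\wt F\|\le B$ also fails for large $t$, as its left-hand side is proportional to $t$.

\subsection{Small values of $G$}

Let $x_1=(2,0)^\top$, $x_2=(0,1)^\top$, $y=(1,-1)$ and $k=1$, with landmark $x_2$. Then $F=\pm(2,0)^\top$ and $\wt F=\pm(0,1)^\top$, so $S=0$ and $M$ is aligned. Solving \eqref{eq:svm} gives
\[
|w|=\frac{2C_0}{1+4C_0},\qquad |\wt w|=\frac{C_0}{1+C_0}.
\]
Assumption~\ref{ass} holds with $\rho=4$ and $G=4C_0$, and $B$ does not depend on $C_0$. As $C_0\to0$, the right-hand side of \eqref{eq:JL} is $O(C_0^3)$, while the left-hand side is at least $(|w|-|\wt w|)^2\sim C_0^2$. So \eqref{eq:JL} fails in every choice of coordinates. The factor $G$ arises in the original proof from a Lipschitz estimate for $(z)_+^2$, whereas the loss is $(1-z)_+^2$.

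\section{Conclusions}\label{sec:con}

The solution of the $L_2$-loss SVM is a Lipschitz function of the feature matrix, with a constant that depends only on $C_0$ and $n$. After alignment, the best rank-$k$ factor and the Nystr\"om factor differ by at most the sum of their projection errors. These two facts give the bound of Jiang and Li, properly normalized, together with a sharper bound that vanishes with the Nystr\"om error.

\appendix

\section{Proof of Theorem~\ref{thm}}\label{app:main}

\begin{lemma}\label{lem:lip}
For any $F,\wt F\in\R^{n\times d}$, the corresponding solutions of \eqref{eq:svm} satisfy
\[
\|w-\wt w\|\le\frac{2C_0}{\sqrt n}\,\|F-\wt F\|_2 .
\]
\end{lemma}

\begin{proof}
Put $c=\sqrt{2C}$ and $s=c(\one-YFw)_+$. The shortest vector $z$ with $z\ge a$ is $a_+$. So \eqref{eq:svm} says that $u=(w,s)$ is the point of least norm in the convex set
\[
\Omega=\{(v,z):\ cYFv+z\ge c\one\}.
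\]
Therefore $\langle u,p-u\rangle\ge0$ for all $p\in\Omega$. Also $\|u\|\le c\sqrt n$, because $(0,c\one)\in\Omega$. Define $\wt u=(\wt w,\wt s)$ and $\wt\Omega$ in the same way from $\wt F$.

With $E=cY(F-\wt F)$, we have $(\wt w,\wt s-E\wt w)\in\Omega$ and $(w,s+Ew)\in\wt\Omega$. Testing optimality at these two points gives
\[
\langle u,\wt u-u\rangle-s^\top E\wt w\ge0,\qquad
\langle\wt u,u-\wt u\rangle+\wt s^\top Ew\ge0 .
\]
Add them and apply the Cauchy--Schwarz inequality:
\begin{align*}
\|u-\wt u\|^2&\le(\wt s-s)^\top Ew+s^\top E(w-\wt w)\\
&\le\|E\|_2\big(\|\wt s-s\|\,\|w\|+\|s\|\,\|w-\wt w\|\big)
\le\|E\|_2\,\|u\|\,\|u-\wt u\| .
\end{align*}
Thus $\|w-\wt w\|\le\|u-\wt u\|\le c^2\sqrt n\,\|F-\wt F\|_2$, and $c^2=2C_0/n$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $M$ is aligned, the factors of Section~\ref{sec:pre} satisfy $\|F-\wt F\|_2\le\sqrt{\xi_2}+\sqrt{\lambda_{k+1}}\le\sqrt{2e_2}$.
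\end{lemma}

\begin{proof}
By \eqref{eq:UV} and $S=U^\top V=V^\top U$,
\[
(F-\wt F)(I+S)=\Phi(I-VV^\top)U-\Phi(I-UU^\top)V .
\]
By \eqref{eq:res}, $\|\Phi(I-VV^\top)\|_2^2=\xi_2$ and $\|\Phi(I-UU^\top)\|_2^2=\lambda_{k+1}$. Finally $\|U\|_2=\|V\|_2=1$, and $\|(I+S)^{-1}\|_2\le1$ because $S$ is positive semidefinite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
The two lemmas give the first inequality in \eqref{eq:main}. For the second, we have $\wt\lambda_i\le\lambda_1$ by \eqref{eq:res}, and $\wt\lambda_i\le\tr(\wt K)\le n\rho$ by Assumption~\ref{ass}. Hence $\wt\lambda_i\le\sqrt{n\rho\lambda_1}$. Keeping only the last term of $B$, we obtain
\[
\rho^{1/2}B\ \ge\ \rho^{1/2}\,ke_2\tr(\wt\Lambda^{-1})\tr(\Lambda^2)^{1/4}
\ \ge\ \rho^{1/2}\,ke_2\cdot\frac{k}{\sqrt{n\rho\lambda_1}}\cdot\lambda_1^{1/2}
\ =\ \frac{k^2e_2}{\sqrt n}.\qedhere
\]
\end{proof}

\paragraph{Remark}
The proof also covers two other readings of the original statement.

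First, one may compare the weight vectors inside the original feature space, using the features $\Phi UU^\top$ and $\Phi VV^\top$. No alignment is then needed. By \eqref{eq:res}, these matrices are within $\sqrt{\lambda_{k+1}}$ and $\sqrt{\xi_2}$ of $\Phi$ in spectral norm, so the triangle inequality replaces Lemma~\ref{lem:gap}.

Second, when the landmarks are training points, the approximate eigenvalues $\wt\lambda_i$ are sometimes taken to be those of $K_{ll}$ or of $(n/k)K_{ll}$. Here $K_{ll}$ is a principal submatrix of $\wt K$, so $\wt\lambda_i\le(n/k)\tr(K_{ll})\le n\min\{\rho,\lambda_1\}\le n\sqrt{\rho\lambda_1}$. The last display becomes $\rho^{1/2}B\ge k^2e_2/n$, which still gives \eqref{eq:JL} for all $G\ge1$.

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

Put $\delta=\|F-\wt F\|/\sqrt n$. Assumption~\ref{ass} gives $\delta\le2\rho^{1/2}$. We also have $\delta\le B$: this is immediate in case (a), and in case (b) it follows from $\delta\le2k$ and \eqref{eq:2k}. By Lemma~\ref{lem:lip},
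\[
\|w-\wt w\|^2\le4C_0^2\delta^2\le8C_0^2\rho^{1/2}B,
\]
and \eqref{eq:JL} follows because $G(G+1)\ge2$. \qed

\end{document}
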